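# SEMINORM-INDUCED OBLIQUE PROJECTIONS WITH UNRESTRICTED WEIGHTS: CONVERGENCE AND POLYNOMIAL BOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

The block-iterative algorithm of Censor and Elfving is studied with no lower bound on its diagonal weights and no assumption on how often a set is used. For semialgebraic closed convex sets in $\mathbb R^n$ with a common point, and relaxation parameters in $[0,2-\epsilon]$, the iterates converge for every sequence of nonnegative diagonal weights whose sum at each step is at most the identity. The same holds for sets definable in a polynomially bounded o-minimal structure. The limit is feasible under a divergent-series condition on the weights. In contrast, the iterates can oscillate forever for a relative entropy cone and a plane in $\mathbb R^4$. Among o-minimal structures, convergence for unrestricted weights therefore characterizes the polynomially bounded ones.

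## 1. Introduction

The block-iterative projections method of Aharoni and Censor [1] has a strong stability property. If the given closed convex sets have a common point, then the iterates converge *however the scalar weights are chosen*. A condition on the weights is needed only to ensure that the limit belongs to all the sets. Censor, Reem, and Zaknoon [6] extend the method to cutters, again with scalar weights.

Censor and Elfving [4], building on the component averaging method [5], replaced each scalar weight by a diagonal matrix. This matrix also defines the seminorm in which the projection is taken. Their convergence theorem requires the nonzero entries to stay above a fixed positive number.

Does the unconditional convergence of the scalar method survive for the sets that occur in conic optimization? Is the answer the same for the semidefinite cone as for the entropy cone? If not, which property of the sets decides it?

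Some structure in the weights is certainly needed. Take the set $\{0\}\subset\mathbb R^2$ and, as a nondiagonal weight, the orthogonal projector onto a line which turns by the angle $1/k$ at step $k$. The iterates then wind forever around a circle. Diagonal matrices cannot turn. However, as their entries degenerate, the projection of a given point may escape to infinity, and the step may become almost tangent to a sphere about a solution.

We answer these questions for sets definable in an o-minimal structure. If the structure is polynomially bounded, then on each ball the square of the total displacement is at most a constant times the accumulated values of the proximity function (Theorem 3.2). The constant, which is not explicit, is independent of the weights. Convergence in the consistent case follows for relaxation parameters in $[0,2-\epsilon]$ (Theorem 3.3). This covers all semialgebraic convex sets, in every dimension, and does not require the directional affinity assumed in [4]. For these sets it also answers positively the question, raised after Definition 3.1 of [4], whether a divergent-series condition on the weights suffices for convergence to a solution (Corollary 3.5).

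If the structure is not polynomially bounded, then it contains the relative entropy cone, for which we construct a nonconvergent sequence (Theorem 6.1). Section 2 collects the tools and Section 3 states the convergence results. Sections 4 and 5 prove the displacement bound, and Section 6 gives the example.

For sequential orthogonal projections, our bound reads
$$\|x^l-x^k\|^2\le K\sum_{s=k}^{l-1}\|x^{s+1}-x^s\|^2. \tag{1.1}$$
Kirchheim, Kopecká, and Müller [10] proved such an inequality for subspaces. Finite length of the trajectories of relaxed orthogonal projections was proved by Güntürk and Thao [9] for subspaces, and by Bauschke and Tran [2] for polyhedral cones. Borwein, Li, and Yao [3] obtained rates for cyclic projections onto basic semialgebraic convex sets. We have not found (1.1) in the literature for general semialgebraic convex sets, even in this scalar case.

Our main tool is the theory of Lipschitz stratifications of Mostowski [14], Parusiński [16], and Nguyen and Valette [15]. Bounding logarithmic derivatives along Lipschitz vector fields is an idea from that theory. The idea of following iterates through their projections onto strata is used for the subgradient method on a single function by Lai and Song [11] and by Chzhen and Schechtman [7]. Here the function being decreased changes at every step and ranges over an infinite family. The two new ingredients are one stratification which serves this whole family (Proposition 4.4) and an inequality for chains of steps which are almost normal to the strata (Theorem 5.2).

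## 2. Projections, definable sets, and stratifications

Throughout, $\|\cdot\|$ is the Euclidean norm and $e^1,\dots,e^n$ is the standard basis. Let $G=\operatorname{diag}(g_1,\dots,g_n)$ be nonnegative. Put $|x|_G^2=\langle x,Gx\rangle$ and $J(G)=\{j\mid g_j>0\}$. Let $\hat G$ be obtained from $G$ by replacing its zero diagonal entries by ones. For a nonempty closed convex set $Q\subseteq\mathbb R^n$ and $J\subseteq\{1,\dots,n\}$, define the cylinder
$$Q^J:=\operatorname{cl}\big(Q+\operatorname{span}\{e^j\mid j\notin J\}\big). \tag{2.1}$$

**Definition 2.1.** The projection $P_Q^G(x)$ is the point of $Q^{J(G)}$ nearest to $x$ in the norm $|\cdot|_{\hat G}$.

If $Q$ is directionally affine with respect to $G$ in the sense of [4], then $Q^{J(G)}=Q$, and this is the seminorm-induced oblique projection by [4, Proposition 2.2]. In all cases, $r=x-P_Q^G(x)$ has $r_j=0$ for $j\notin J(G)$. Together with the variational characterization of the projection, this gives
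$$Gr=\hat Gr,\qquad |r|_G^2=\inf_{y\in Q}|x-y|_G^2,\qquad \langle Gr,x-z\rangle\ge |r|_G^2\quad\forall z\in Q. \tag{2.2}$$

An *o-minimal structure* is a class of subsets of the spaces $\mathbb R^n$, called *definable*, with three properties:

- it contains the semialgebraic sets;
- it is closed under Boolean operations, products, and coordinate projections;
- its subsets of $\mathbb R$ are finite unions of points and intervals.

A function is definable if its graph is. The structure is *polynomially bounded* if every definable function of one variable is $O(t^d)$ as $t\to\infty$, for some $d$.

The semialgebraic sets form a polynomially bounded structure. They include polyhedra, ellipsoids, second-order cones, and spectrahedra. A larger polynomially bounded structure contains all real powers [12]. The structure generated by the exponential function is o-minimal [17], but not polynomially bounded.

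We use the following standard facts, for which see [8]: decomposition into $C^1$ cells, definable choice, the monotonicity theorem, the inequality $\dim(\operatorname{cl}A\setminus A)<\dim A$, and the uniform bound on the number of connected components in a definable family. We also need two deeper results.

**THEOREM 2.2** (Miller [12, 13]).

(i) *Let $b:U\times(0,1)\to(0,\infty)$ be definable in a polynomially bounded structure. There are finitely many real exponents $\omega$, with $\tau\mapsto\tau^\omega$ definable, such that for every $x\in U$ one of the quotients $b(x,\tau)/\tau^\omega$ has a finite positive limit as $\tau\to0^+$.*

(ii) *In an o-minimal structure which is not polynomially bounded, the exponential function is definable.*

**THEOREM 2.3** (Lipschitz stratifications [14, 15, 16]). *Let a nonempty compact set $Y\subset\mathbb R^N$ and finitely many subsets of $Y$ be definable in a polynomially bounded structure. There are closed definable sets*
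$$\varnothing=Y^{-1}\subset Y^0\subseteq\dots\subseteq Y^N=Y,\qquad Y^0\ne\varnothing,$$
*and a number $\gamma\in(0,1]$ with the following properties.*

(i) *Each $S^j:=Y^j\setminus Y^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Each of the given subsets is a union of strata, that is, of connected components of the sets $S^j$.*

(ii) *Let $\mathcal V$ be the set of all 1-Lipschitz maps $\xi:Y\to\mathbb R^N$ such that $\xi(x)\in T_xS^j$ whenever $x\in S^j$. If $j\ge1$, $p\in S^j$, $w\in T_pS^j$, and $\|w\|\le\gamma\operatorname{dist}(p,Y^{j-1})$, then $\xi(p)=w$ for some $\xi\in\mathcal V$.*

Existence in polynomially bounded structures is the main theorem of [15]. Adding a singleton to the given subsets ensures $Y^0\neq\varnothing$. Part (ii) is a special case of the extension property of Lipschitz stratifications: a tangent Lipschitz field which is given on a set between $Y^{j-1}$ and $Y^j$ and vanishes on $Y^0$ extends to a tangent field on $Y$, with its Lipschitz constant multiplied by at most a fixed factor. One applies this to the field which equals $0$ on $Y^{j-1}$ and $w$ at $p$.

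## 3. The algorithmic scheme with unrestricted weights

Let $C_1,\dots,C_m\subseteq\mathbb R^n$ be nonempty closed convex sets, and let $C=\bigcap_iC_i$.

**Algorithm 3.1.**

*Initialization:* choose any $x^0\in\mathbb R^n$.

*Iterative step:* choose $\lambda_k\in[0,2]$ and nonnegative diagonal matrices $G_i^k=\operatorname{diag}(g_{i1}^k,\dots,g_{in}^k)$ with $\sum_{i=1}^mG_i^k\le I$, and set
$$x^{k+1}=x^k+\lambda_k\sum_{i=1}^mG_i^k\big(P_{C_i}^{G_i^k}(x^k)-x^k\big). \tag{3.1}$$

When the weights sum to $I$, this is the iterative step of [4, Algorithm 3.2]. They may depend in any way on the earlier iterates. The proximity function of step $k$ is
$$F_k(x):=\sum_{i=1}^m\big|x-P_{C_i}^{G_i^k}(x)\big|_{G_i^k}^2. \tag{3.2}$$
Our central estimate does not assume consistency.

**THEOREM 3.2.** *Let $C_1,\dots,C_m$ be definable in one polynomially bounded o-minimal structure, and let $B\subset\mathbb R^n$ be a closed ball. There is a constant $K$, depending only on these sets and on $B$, such that any consecutive iterates $x^k,\dots,x^l$ of Algorithm 3.1 which lie in $B$ satisfy*
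$$\|x^l-x^k\|^2\le K\sum_{s=k}^{l-1}\lambda_sF_s(x^s). \tag{3.3}$$

The proof is completed in Section 5. We first derive the convergence theorem from it.

**THEOREM 3.3.** *Let $C_1,\dots,C_m$ be definable in one polynomially bounded o-minimal structure. Assume that $C\ne\varnothing$ and that $\lambda_k\le2-\epsilon$ for all $k$, where $\epsilon>0$. Then every sequence generated by Algorithm 3.1 converges to a point $x^*$. Moreover, the following hold.*

(i) *If $B$ is a closed ball centered at $z\in C$ and containing $x^0$, and $K$ is the constant of Theorem 3.2, then*
$$\|x^l-x^k\|^2\le\frac K\epsilon\big(\|x^k-z\|^2-\|x^l-z\|^2\big),\qquad k\le l. \tag{3.4}$$

(ii) *If $J\neq\varnothing$ and $\sum_k\lambda_k\min_{j\in J}g_{ij}^k=\infty$, then $x^*\in C_i^J$.*

We need the usual Fejér inequality, which holds for arbitrary closed convex sets.

**PROPOSITION 3.4.** *Every step of Algorithm 3.1 satisfies $\|x^{k+1}-x^k\|^2\le\lambda_k^2F_k(x^k)$ and, for every $z\in C$,*
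$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda_k(2-\lambda_k)F_k(x^k). \tag{3.5}$$

*Proof.* Put $r^i=x^k-P_{C_i}^{G_i^k}(x^k)$ and $v=\sum_iG_i^kr^i$. Since $\sum_ig_{ij}^k\le1$, the Cauchy–Schwarz inequality gives $v_j^2\le\sum_ig_{ij}^k(r_j^i)^2$. Hence $\|v\|^2\le F_k(x^k)$. By (2.2), $\langle v,x^k-z\rangle\ge F_k(x^k)$. Both claims follow from $x^{k+1}=x^k-\lambda_kv$. □

*Proof of Theorem 3.3.* By (3.5), the iterates stay in $B$ and
$$\epsilon\sum_{s=k}^{l-1}\lambda_sF_s(x^s)\le\|x^k-z\|^2-\|x^l-z\|^2. \tag{3.6}$$
With (3.3), this proves (3.4). The numbers $\|x^k-z\|$ decrease to a limit, so $\{x^k\}$ is a Cauchy sequence.

By (2.2),
$$F_k(x^k)\ge\Big(\min_{j\in J}g_{ij}^k\Big)\operatorname{dist}(x^k,C_i^J)^2.$$
Under the assumption in (ii), inequality (3.6) therefore forces $\liminf_k\operatorname{dist}(x^k,C_i^J)=0$. □

**COROLLARY 3.5.** *In addition to the assumptions of Theorem 3.3, let each $C_i$ be directionally affine with respect to every nonzero $G_i^k$. Let $w_i^k$ be the smallest positive entry of $G_i^k$, with $w_i^k=0$ if $G_i^k=0$. If $\sum_k\lambda_kw_i^k=\infty$ for every $i$, then the iterates converge to a point of $C$.*

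*Proof.* Fix $i$. For some nonempty $J$, the indices $k$ with $J(G_i^k)=J$ contribute a divergent subseries. Then $x^*\in C_i^J=C_i$. □

Inequality (3.4) also limits oscillation uniformly in the weights. Along any subsequence, at most $K\|x^0-z\|^2/(\epsilon\delta^2)$ of the successive differences have norm $\delta$ or more.

## 4. An estimate which is uniform in the weights

In this section and the next, "definable" refers to a fixed polynomially bounded structure. Let $B\subset\mathbb R^n$ be a closed ball and let $Q\subseteq\mathbb R^n$ be a nonempty closed convex definable set. For $g\in(0,\infty)^n$ and $G=\operatorname{diag}(g)$, put
$$f(x,g):=\min_{y\in Q}\sum_{j=1}^ng_j(x_j-y_j)^2. \tag{4.1}$$
The minimizer is unique and depends continuously on $(x,g)$. Hence $f$ is $C^1$. With $r=x-P_Q^G(x)$, its derivatives are $\nabla_xf=2Gr$ and $\partial f/\partial g_j=r_j^2$. In particular,
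$$0\le\frac{g_j}{f}\,\frac{\partial f}{\partial g_j}\le1\qquad\text{for }x\notin Q. \tag{4.2}$$

This inequality is where the diagonal form of the weights enters. It will let us control the logarithmic derivatives of all the functions $f(\cdot,g)$ by those of finitely many functions. We write $\partial_w$ for the derivative with respect to $x$ along a tangent vector $w$.

**PROPOSITION 4.1.** *Let $U\subseteq\mathbb R^n$ and $b_1,\dots,b_s:U\times(0,1)\to(0,\infty)$ be definable. There is a finite partition of $U$ into $C^1$ cells such that each cell $M$ carries positive definable $C^1$ functions $\beta_1,\dots,\beta_s$ with the following property. For every $x\in M$ and every $a$, the restriction of $b_a(\cdot,\tau)$ to $M$ is differentiable at $x$ for all small $\tau$, and*
$$\lim_{\tau\to0^+}\partial_w\log b_a(x,\tau)=\partial_w\log\beta_a(x)\qquad\forall w\in T_xM. \tag{4.3}$$

*Proof.* We use induction on $d=\dim U$. The case $d=0$ is trivial.

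By Theorem 2.2(i), partition $U$ into $C^1$ cells on each of which $\tilde b_a:=b_a/\tau^{\omega_a}$ tends pointwise to a positive definable $C^1$ function $\beta_a$, with a constant exponent $\omega_a$. It suffices to prove the assertion on each $d$-dimensional cell outside a definable set of smaller dimension, since the induction hypothesis covers what remains. Using a coordinate projection as a chart, we may regard the cell $M$ as open in $\mathbb R^d$. We fix $a$ and omit it.

The function $\tilde b$ is $C^1$ outside a relatively closed definable subset of $M\times(0,1)$ of dimension at most $d$. The frontier of that subset has dimension less than $d$. Thus, outside a subset of $M$ of dimension less than $d$, every point has a neighborhood $V$ such that $\tilde b$ is $C^1$ on some $V\times(0,\tau_0)$. At such points, the limit
$$\ell_j(x)=\lim_{\tau\to0^+}\frac{\partial\tilde b}{\partial x_j}(x,\tau)$$
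exists in $[-\infty,\infty]$ by the monotonicity theorem.

Suppose that $\ell_j>\partial\beta/\partial x_j$ on a nonempty open set. By definable choice, there is a definable function $\alpha(x)>0$ on that set such that
$$\frac{\partial\tilde b}{\partial x_j}(x,\tau)>\frac{\partial\beta}{\partial x_j}(x)+\alpha(x)\qquad\text{for }0<\tau<\alpha(x).$$
On some small closed box, $\alpha$ is continuous and hence bounded away from zero. Integrating along a segment in the box parallel to $e^j$, and letting $\tau\to0^+$, contradicts $\tilde b\to\beta$. The opposite inequality is excluded in the same way.

So $\ell_j=\partial\beta/\partial x_j$ for all $j$, outside a set of dimension less than $d$. This gives (4.3), because $\partial_w\log b=\partial_w\tilde b/\tilde b$. □

**PROPOSITION 4.2.** *There is a finite partition of $B\setminus Q$ into $C^1$ cells such that each cell $M$ carries finitely many positive definable $C^1$ functions $\beta_a$ with*
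$$|\langle\nabla_xf(x,g),w\rangle|\le f(x,g)\sum_a|\partial_w\log\beta_a(x)| \tag{4.4}$$
*for all $x\in M$, $w\in T_xM$, and $g\in(0,1]^n$.*

*Proof.* Put $q(x,g)=\nabla_xf(x,g)/f(x,g)$ for $x\in B\setminus Q$. For $0<\tau<1$, the set $\{q(x,g)\mid g\in[\tau,1]^n\}$ is compact. Among the bases of its span which consist of its own elements, choose one of maximal volume. By Cramer's rule, every element of the set has coordinates in $[-1,1]$ with respect to this basis.

Repeating vectors if necessary and using definable choice, we obtain definable maps $g^1(x,\tau),\dots,g^n(x,\tau)$, with values in $[\tau,1]^n$, such that
$$|\langle q(x,g),w\rangle|\le\sum_{l=1}^n|\langle q(x,g^l(x,\tau)),w\rangle|\qquad\forall g\in[\tau,1]^n,\ \forall w\in\mathbb R^n. \tag{4.5}$$

Apply Proposition 4.1 to the $n^2+n$ positive functions $g_j^l(x,\tau)$ and $f^l(x,\tau):=f(x,g^l(x,\tau))$. Let $x$ belong to one of the resulting cells $M$, and let $w\in T_xM$. For small $\tau$, the chain rule and (4.2) give
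$$\partial_w\log f^l=\langle q(x,g^l),w\rangle+\sum_{j=1}^n\kappa_j^l\,\partial_w\log g_j^l,\qquad0\le\kappa_j^l\le1.$$
Hence the right-hand side of (4.5) is at most
$$\sum_l|\partial_w\log f^l|+\sum_{l,j}|\partial_w\log g_j^l|.$$
A fixed $g\in(0,1]^n$ belongs to $[\tau,1]^n$ for all small $\tau$. Letting $\tau\to0^+$ proves (4.4). □

**PROPOSITION 4.3.** *Let $M\subseteq B$ be a $C^1$ cell and let $\beta:M\to(0,\infty)$ be definable and $C^1$. There are definable Lipschitz functions $h_1,h_2:B\to\mathbb R$, positive on $M$, such that $\beta=h_1/h_2$ on $M$.*

*Proof.* This is clear if $M$ is a point. Otherwise $\operatorname{cl}M\setminus M$ is a nonempty closed set. Let $\delta(x)$ be the distance from $x$ to it.

For $t>0$, the set $\{x\in M\mid\delta(x)\ge t\}$ is compact. The supremum and the Lipschitz constant of $\beta$ on this set are finite, nonincreasing, definable functions of $t$. By polynomial boundedness, both are at most $At^{-d}$ for $0<t\le\operatorname{diam}B$, with some $A$ and some positive integer $d$.

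For $x,y\in M$ with $\delta(y)\le\delta(x)$, it follows that
$$\begin{aligned}|\beta(x)\delta(x)^{d+1}-\beta(y)\delta(y)^{d+1}|&\le\beta(x)\big(\delta(x)^{d+1}-\delta(y)^{d+1}\big)+|\beta(x)-\beta(y)|\,\delta(y)^{d+1}\\&\le A(d+1+\operatorname{diam}B)\|x-y\|.\end{aligned}$$
Call the last constant $\Lambda$. Take $h_2=\delta^{d+1}$ and $h_1(x)=\inf_{y\in M}\big(\beta(y)h_2(y)+\Lambda\|x-y\|\big)$. □

We now pass to $\mathbb R^{n+1}$, where the graphs of these Lipschitz functions can be stratified together with $B\times\{0\}$.

**PROPOSITION 4.4.** *Let $C_1,\dots,C_m$ be definable. There are a closed ball $Y\subset\mathbb R^{n+1}$ containing $B\times\{0\}$, a stratification of $Y$ as in Theorem 2.3, and a constant $K_0$ such that*
$$|\langle\xi(x,0),(Gr,0)\rangle|\le K_0|r|_G^2,\qquad r=x-P_{C_i}^G(x), \tag{4.6}$$
*for all $i$, all $x\in B$, all $\xi\in\mathcal V$, and all diagonal $G$ with $0\le G\le I$.*

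*Proof.* Apply Proposition 4.2 to each of the finitely many cylinders $Q=C_i^J$. Apply Proposition 4.3 to each resulting function $\beta_a$. This yields finitely many cells $M$ and finitely many Lipschitz functions $h:B\to\mathbb R$. Choose a ball $Y$ containing $B\times\{0\}$ and the graphs of all these functions. Stratify it so that each $M\times\{0\}$ and each graph is a union of strata.

Fix $i$, $G$, $x$, and $\xi$, and let $Q=C_i^{J(G)}$. If $x\in Q$, then $r=0$. Otherwise $x$ belongs to one of the cells $M$ associated with $Q$. The stratum through $(x,0)$ lies in $M\times\{0\}$. So $\xi(x,0)=(w,0)$, where $w$ is the velocity at $t=0$ of a $C^1$ curve $y(t)$ in $M$ with $y(0)=x$.

Let $h$ be one of the Lipschitz functions associated with $M$. The stratum through $(x,h(x))$ lies in the graph of $h$. Thus $\xi(x,h(x))=(\bar w,\alpha)$ is the velocity at $t=0$ of a $C^1$ curve $(\bar y(t),h(\bar y(t)))$ with $\bar y(0)=x$. Since $\xi$ is 1-Lipschitz,
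$$\|\bar w-w\|\le h(x),\qquad|\alpha|\le h(x).$$
Consequently,
$$\begin{aligned}|h(y(t))-h(x)|&\le|h(\bar y(t))-h(x)|+\operatorname{Lip}(h)\|y(t)-\bar y(t)\|\\&\le(1+\operatorname{Lip}(h))\,h(x)\,|t|+o(t).\end{aligned}$$
For $\beta_a=h_1/h_2$, this gives
$$|\partial_w\log\beta_a(x)|\le2+\operatorname{Lip}(h_1)+\operatorname{Lip}(h_2).$$
So the sum in (4.4) is bounded independently of $x$ and $\xi$.

Finally, let $\hat g\in(0,1]^n$ be the diagonal of $\hat G$. By (2.2), $\nabla_xf(x,\hat g)=2Gr$ and $f(x,\hat g)=|r|_G^2$. Hence (4.4) implies (4.6). □

## 5. Chains of almost normal steps

Fix a compact set $Y\subset\mathbb R^N$ with a stratification as in Theorem 2.3. The fields in $\mathcal V$ vanish on $Y^0$, so they are uniformly bounded.

**Definition 5.1.** The *cost* of a step from $x\in Y$ to $y\in Y$ is
$$c(x,y):=\max\Big\{\|y-x\|^2,\ \sup_{\xi\in\mathcal V}|\langle\xi(x),y-x\rangle|\Big\}. \tag{5.1}$$
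A *chain* is a finite sequence $\sigma=(x^0,\dots,x^s)$ in $Y$. Its cost is $c(\sigma):=\sum_{k<s}c(x^k,x^{k+1})$. Its *area* is
$$a(\sigma):=\sup_\eta\Big|\sum_{k<s}\langle\eta(x^k)-\eta(x^0),x^{k+1}-x^k\rangle\Big|, \tag{5.2}$$
where $\eta$ ranges over all 1-Lipschitz maps $Y\to\mathbb R^N$. A family of chains is *controlled* if $a(\sigma)\le Kc(\sigma)$ for all its members, with one constant $K$.

**THEOREM 5.2.** *The family of all chains in $Y$ is controlled. Consequently, there is a constant $K$ such that every chain satisfies $\|x^s-x^0\|^2\le Kc(\sigma)$.*

We need only the last inequality, but the induction requires the area bound. The first auxiliary result allows us to replace parts of a chain by single steps.

**PROPOSITION 5.3.** *Every chain satisfies*
$$c(x^0,x^s)\le c(\sigma)+2a(\sigma). \tag{5.3}$$
*Moreover, the following hold.*

(i) *Cut each chain $\sigma$ of a family into consecutive pieces, and let $\sigma'$ be the chain of their endpoints. If the family of all pieces and the family of all chains $\sigma'$ are controlled, then so is the original family.*

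(ii) *Concatenations of a bounded number of single steps and of chains from a controlled family form a controlled family.*

*Proof.* Write $\Delta^k=x^{k+1}-x^k$. We have
$$\|x^s-x^0\|^2=\sum_k\|\Delta^k\|^2+2\sum_k\langle x^k-x^0,\Delta^k\rangle$$
and, for $\xi\in\mathcal V$,
$$\langle\xi(x^0),x^s-x^0\rangle=\sum_k\langle\xi(x^k),\Delta^k\rangle-\sum_k\langle\xi(x^k)-\xi(x^0),\Delta^k\rangle.$$
These identities prove (5.3).

Let $\sigma_1,\sigma_2,\dots$ be the pieces in (i). In each term of (5.2), add and subtract the value of $\eta$ at the initial point of the relevant piece. Together with (5.3), this gives
$$a(\sigma)\le a(\sigma')+\sum_la(\sigma_l),\qquad c(\sigma')\le c(\sigma)+2\sum_la(\sigma_l).$$
Since $\sum_lc(\sigma_l)=c(\sigma)$, part (i) follows.

A chain with $t$ steps has $a(\sigma)\le(\sum_k\|\Delta^k\|)^2\le t\,c(\sigma)$. So (ii) follows from (i). □

Next we treat chains which lie on one skeleton and stay far from the lower one. Put $\theta=\gamma/(40\sqrt N)$.

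**PROPOSITION 5.4.** *The chains in $Y^0$ form a controlled family. For $j\ge1$, so do the chains which, for some $p\in S^j$, lie in*
$$\{x\in Y^j\mid\|x-p\|\le\theta\operatorname{dist}(p,Y^{j-1})\}. \tag{5.4}$$

*Proof.* We first cover the set (5.4) by a bounded number of sheets. Put $R=\operatorname{dist}(p,Y^{j-1})$, $r=2\theta R$, and $T=T_pS^j$. Write points as $x=p+x'+x''$, with $x'\in T$ and $x''\in T^\perp$, and let
$$Z=\{x\mid\|x'\|<r,\ \|x''\|<r\}.$$
This set does not meet $Y^{j-1}$. So $\Sigma:=S^j\cap Z$ is closed in $Z$.

By Theorem 2.3(ii), choose $\xi_1,\dots,\xi_j\in\mathcal V$ such that the vectors $\xi_l(p)/(\gamma R)$ form an orthonormal basis of $T$. Let $\Xi(x)$ be the matrix with columns $\xi_l(x)/(\gamma R)$. For $x\in\Sigma$,
$$\|\Xi(x)-\Xi(p)\|\le\frac{2r\sqrt N}{\gamma R}=\frac1{10}. \tag{5.5}$$
Hence the columns of $\Xi(x)$ span $T_xS^j$. This tangent space is the graph of a linear map $T\to T^\perp$ of norm at most $1/9$. In particular, $x\mapsto x'$ is a local diffeomorphism from $\Sigma$ into the disc $\{\|x'\|<r\}$.

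Let $x$ belong to (5.4), so that $\|x''\|\le r/2$. Every segment in the disc which starts at $x'$ lifts to a path in $\Sigma$ starting at $x$. Indeed, along the lift the $T^\perp$-component changes by at most $2r/9$, so the lift stays in a compact subset of $Z$. The endpoints of these lifts form a continuous section over the disc. This section is the graph of a $C^1$ map with Lipschitz constant $1/9$. It is open and closed in $\Sigma$, and so it is a connected component of $\Sigma$.

Call these components *sheets*. The sets $\Sigma$ belong to a definable family, so the number of sheets is bounded independently of $p$.

If $x,y$ lie on one sheet and $v=y-x$, then the $T$-component of $v$ has norm at least $0.9\|v\|$. By (5.5) and (5.1),
$$\frac{\|v\|}2\le\|\Xi(x)^{\mathsf T}v\|\le\frac{\sqrt N\,c(x,y)}{\gamma R}=\frac{c(x,y)}{20r}.$$
A chain in (5.4) which stays on one sheet therefore has length at most $c(\sigma)/(10r)$ and diameter at most $r$. Thus $a(\sigma)\le c(\sigma)$.

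For $j=0$, take the finitely many points of $Y^0$ as sheets. A chain on one sheet then has zero area.

We finish by induction on the number of sheets visited. Cut a chain at all its visits to the sheet containing its initial point. Each piece is a concatenation of at most two single steps and a chain which visits fewer sheets. The chain of endpoints consists of a chain on one sheet followed by at most one step. Proposition 5.3 completes the induction step, and the number of induction steps is bounded. □

*Proof of Theorem 5.2.* We prove the following assertion for $j=N+1,N,\dots,0$.

$(\mathrm A_j)$ There is $\theta_j\in(0,1]$ such that the chains satisfying
$$\|x^k-x^0\|\le\theta_j\operatorname{dist}(x^0,Y^{j-1})\qquad\forall k \tag{5.6}$$
form a controlled family.

The distance to the empty set is infinite, so $(\mathrm A_0)$ and (5.3) give the theorem. Assertion $(\mathrm A_{N+1})$ concerns only constant chains.

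Assume $(\mathrm A_{j+1})$. Put $\vartheta=\theta_{j+1}$, $\theta_j=\vartheta\theta/20$, and $\rho(x)=\operatorname{dist}(x,Y^j)$. Let $\sigma$ satisfy (5.6). Below, the constants implied by $O(\cdot)$ are independent of $\sigma$.

*Step 1: passing to a coarser chain.* Set $k_0=0$. Let $k_{l+1}$ be the first $k>k_l$ with
$$\|x^k-x^{k_l}\|>\vartheta\rho(x^{k_l}),$$
as long as such an index exists. Denote the last of these indices by $k_t$.

The part of $\sigma$ from $k_t$ onward is covered by $(\mathrm A_{j+1})$. Each part from $k_l$ to $k_{l+1}$ is a chain covered by $(\mathrm A_{j+1})$, followed by one step. By Proposition 5.3, it suffices to control the chains
$$\sigma'=(y^0,\dots,y^t),\qquad y^l=x^{k_l},\qquad t\ge1.$$
Put $D=c(\sigma')$. By construction,
$$\rho(y^l)\le\frac{\|y^{l+1}-y^l\|}\vartheta\quad(l<t),\qquad\rho(y^t)\le\frac{2\|y^t-y^{t-1}\|}\vartheta. \tag{5.7}$$

*Step 2: projecting onto $Y^j$.* Let $p^l$ be a nearest point to $y^l$ in $Y^j$. Put $\nu^l=y^l-p^l$ and $\pi=(p^0,\dots,p^t)$.

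Suppose that $j\ge1$, and let $R=\operatorname{dist}(x^0,Y^{j-1})$. This number is positive because $t\ge1$. From (5.6) and (5.7),
$$\|p^l-x^0\|\le5\theta_jR/\vartheta=\theta R/4.$$
Thus every $p^l$ lies in $S^j$, and
$$\|p^l-p^0\|\le\theta R/2\le\theta\operatorname{dist}(p^0,Y^{j-1}).$$
So Proposition 5.4 applies to $\pi$. It also applies when $j=0$.

In both cases $\nu^l$ is normal to $S^j$ at $p^l$. Hence
$$\langle\xi(p^l),\nu^l\rangle=0\qquad\forall\xi\in\mathcal V. \tag{5.8}$$

Put $\varepsilon_l=c(y^l,y^{l+1})+\|\nu^l\|^2+\|\nu^{l+1}\|^2$. Then $\sum_l\varepsilon_l=O(D)$ by (5.7), and $\|p^{l+1}-p^l\|\le3\sqrt{\varepsilon_l}$. For $\xi\in\mathcal V$, equation (5.8) gives
$$\begin{aligned}\langle\xi(p^l),p^{l+1}-p^l\rangle={}&\langle\xi(y^l),y^{l+1}-y^l\rangle+\langle\xi(p^l)-\xi(y^l),y^{l+1}-y^l\rangle\\&+\langle\xi(p^{l+1})-\xi(p^l),\nu^{l+1}\rangle.\end{aligned}$$
The right-hand side has modulus at most $5\varepsilon_l$. Therefore $c(p^l,p^{l+1})\le9\varepsilon_l$, and $c(\pi)=O(D)$. Proposition 5.4 and (5.3) now yield
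$$a(\pi)=O(D),\qquad\|p^t-p^0\|=O(\sqrt D),\qquad\|y^t-y^0\|=O(\sqrt D). \tag{5.9}$$
The last bound also uses $\|\nu^0\|+\|\nu^t\|=O(\sqrt D)$.

*Step 3: comparing the areas.* Let $\eta$ be 1-Lipschitz, and put $\zeta^l=\eta(p^l)-\eta(p^0)$. With all sums taken over $0\le l<t$,
$$\begin{aligned}\sum\langle\eta(y^l)-\eta(y^0),y^{l+1}-y^l\rangle={}&\sum\langle\eta(y^l)-\eta(p^l),y^{l+1}-y^l\rangle+\langle\eta(p^0)-\eta(y^0),y^t-y^0\rangle\\&+\sum\langle\zeta^l,p^{l+1}-p^l\rangle+\sum\langle\zeta^l,\nu^{l+1}-\nu^l\rangle.\end{aligned}$$
The first three terms on the right have moduli at most $\sum\varepsilon_l$, $\|\nu^0\|\|y^t-y^0\|$, and $a(\pi)$, respectively. Summation by parts turns the fourth into
$$\langle\zeta^t,\nu^t\rangle-\sum\langle\zeta^{l+1}-\zeta^l,\nu^{l+1}\rangle,$$
whose modulus is at most $\|p^t-p^0\|\|\nu^t\|+3\sum\varepsilon_l$.

By (5.9), all four terms are $O(D)$. Thus $a(\sigma')=O(c(\sigma'))$, which proves $(\mathrm A_j)$. □

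*Proof of Theorem 3.2.* Take the stratified ball $Y\subset\mathbb R^{n+1}$ of Proposition 4.4. Proposition 3.4, together with (4.6) summed over $i$, gives
$$c\big((x^s,0),(x^{s+1},0)\big)\le\max\{2,K_0\}\,\lambda_sF_s(x^s).$$
Apply Theorem 5.2 to the chain $((x^k,0),\dots,(x^l,0))$. □

## 6. Nonconvergence for the relative entropy cone

Write points of $\mathbb R^4$ as $(u,w)$, with $u,w\in\mathbb R^2$. On the nonnegative orthant, let
$$E(u,w)=u_1\log\frac{u_1}{w_1}+u_2\log\frac{u_2}{w_2},$$
where a summand is $0$ if $u_j=0$, and is $+\infty$ if $u_j>0=w_j$. This function is convex and lower semicontinuous. The sets
$$C_1=\{(u,w)\ge0\mid E(u,w)\le0\},\qquad C_2=\{(u,w)\mid w=0\} \tag{6.1}$$
are therefore closed convex cones, and both contain the origin.

**THEOREM 6.1.** *For the sets (6.1), there are positive definite diagonal matrices $G_1^k,G_2^k$, with $G_1^k+G_2^k=I$, such that the sequence generated by Algorithm 3.1 with $\lambda_k=1$ and $x^0=(2,2,0,0)$ does not converge.*

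The boundary of $C_1$ involves powers of $w_1$ and $w_2$ whose exponents vary with $u$. Parusiński used variable exponents to show that Lipschitz stratifications need not exist once the exponential is allowed; see [15]. Here they produce steps which are almost pure rotations of $u$, in either direction. Put $u^\perp=(u_2,-u_1)$ and $\mathbf 1=(1,1)$.

**PROPOSITION 6.2.** *Let $L\in\mathbb R$, $\ell=|L|\ge200$, and $\mu=e^{-13\ell}$. Suppose that $x=(u,w)$ satisfies $u\in[1,3]^2$ and $0\le w_j\le\frac14e^{-4\ell}$ for $j=1,2$. There is a diagonal matrix $G$, with diagonal entries in $(0,1)$, such that the unrelaxed step with weights $G$ and $I-G$ takes $x$ to a point $(u^+,w^+)$ with*
$$u^+=u-\mu(\mathbf 1+u+Lu^\perp),\qquad0\le w_j^+\le\tfrac14e^{-8\ell}. \tag{6.2}$$

*Proof.* Define $p=(\tilde u,\tilde w)$ by
$$\tilde u=u-u^\perp/L,\qquad\tilde w=\big(\tilde u_1e^{-L\tilde u_2},\ \tilde u_2e^{L\tilde u_1}\big).$$
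Then $\tilde u\in[1/2,4]^2$ and $E(p)=0$. Also
$$\nabla_uE(p)=\mathbf 1+L\tilde u^\perp=\mathbf 1+u+Lu^\perp,\qquad\frac{\partial E}{\partial w_j}(p)=-\frac{\tilde u_j}{\tilde w_j}.$$
Furthermore,
$$\tilde u_j/\tilde w_j\le e^{4\ell},\qquad\tilde w_j-w_j\ge\tilde w_j/2\ge\tfrac14e^{-4\ell}.$$

The components of $x-p$ and of $\nabla E(p)$ are nonzero and have the same signs. So the equation
$$G(x-p)=\mu\nabla E(p) \tag{6.3}$$
defines a positive definite diagonal matrix $G$. Its first two diagonal entries are at most $4\mu\ell^2$, and its last two are at most $4\mu e^{8\ell}$. All are less than $1$.

By convexity, $\nabla E(p)$ is an outer normal to $C_1$ at $p$. Hence (6.3) says that $p=P_{C_1}^G(x)$. Also $P_{C_2}^{I-G}(x)=(u,0)$. The next iterate is therefore $Gp+(I-G)(u,0)$. By (6.3), its first block is the vector $u^+$ in (6.2). Its second block satisfies
$$0\le w_j^+=\frac{\mu\tilde u_j}{\tilde w_j-w_j}\le2\mu e^{4\ell}\le\tfrac14e^{-8\ell}.\qquad\square$$

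*Proof of Theorem 6.1.* Put $d=u_1-u_2$. In a step (6.2),
$$d^+-d=-\mu\big(d+L(u_1+u_2)\big).$$
This increment has the sign of $-L$, and its modulus lies between $\mu\ell$ and $7\mu\ell$. Moreover,
$$\|u\|^2-\|u^+\|^2=2\mu(u_1+u_2+\|u\|^2)-\mu^2\|\mathbf 1+u+Lu^\perp\|^2,$$
so that
$$0\le\|u\|^2-\|u^+\|^2\le48\mu\le\frac{48}\ell\,|d^+-d|. \tag{6.4}$$

We proceed in phases $i=0,1,2,\dots$. In phase $i$, repeat the step (6.2) with $L=200(-2)^i$. End the phase as soon as $d\le-1/2$ if $i$ is even, and as soon as $d\ge1/2$ if $i$ is odd.

We check by induction on the steps that Proposition 6.2 remains applicable. The bound on $w^+$ in (6.2) suffices both for $\ell$ and for $2\ell$. Since $7\mu\ell<1/2$, we always have $|d|\le1$. Within one phase $d$ is monotone, so its variation there is at most $2$. By (6.4), the total decrease of $\|u\|^2$ is at most
$$\sum_{i\ge0}\frac{96}{200\cdot2^i}<1.$$
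Thus $7\le\|u\|^2\le8$. Each step changes each component of $u$ by less than $1$, so $u^+$ is positive. Finally, $(u_1+u_2)^2=2\|u\|^2-d^2\ge13$, which gives
$$1<\frac{\sqrt{13}-1}2\le u_j\le\sqrt8<3.$$
This completes the induction.

Each phase ends after finitely many steps, because $d$ moves by at least $\mu\ell$ at each of them. Hence $d\le-1/2$ and $d\ge1/2$ both occur infinitely often. □

The example concerns unrestricted weights: the smallest entries of the matrices $G_1^k$ have a finite sum. By [1], no choice of scalar weights can produce such an oscillation for these two sets.

**COROLLARY 6.3.** *For an o-minimal structure, the following are equivalent.*

(i) *The structure is polynomially bounded.*

(ii) *For every $n$ and every finite family of definable closed convex subsets of $\mathbb R^n$ with a common point, every sequence generated by Algorithm 3.1 with $\sup_k\lambda_k<2$ converges.*

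(iii) *For every pair of definable closed convex cones in $\mathbb R^4$, every sequence generated by Algorithm 3.1 with $\lambda_k=1$ and positive definite weights summing to $I$ converges.*

*Proof.* Theorem 3.3 shows that (i) implies (ii), and (iii) is a special case of (ii). If (i) fails, then the sets (6.1) are definable by Theorem 2.2(ii). Theorem 6.1 then shows that (iii) fails. □
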